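# A sharp threshold for the mesh independence of the inexact Newton–GMRES method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton–GMRES method imposes its forcing condition in an inner-product norm, whereas the nonlinearity of a large problem is usually controlled only by a stronger norm, such as the maximum norm. We determine when the method nevertheless has a ball of convergence that is independent of the dimension. We assume symmetric Jacobians, standard tame estimates, and a Jacobian at the solution whose spectrum lies in $[1,\kappa]$ in each of the norms involved. The stronger norm is assumed to interpolate, with exponent $\theta\in(0,1)$, between the inner-product norm and a smoothness norm. Let $A=1$ for $\kappa\le2$, and otherwise define $A>1$ by $\sqrt{\kappa-1}=\min_{\tau>0}\cosh(A\tau)/\sinh\tau$.

If $\theta A<1$, the forcing terms of An, Mo and Liu give local superlinear convergence with dimension-free constants. If $\theta A>1$, a smooth two-point boundary value problem has arbitrarily good initial guesses from which the steps leave a fixed neighborhood of the solution for every sequence of positive forcing terms. For banded systems of this kind with $n$ unknowns and $\kappa>2$, the worst-case maximum-norm radius of convergence of the An–Mo–Liu method is $n^{-(1-1/A)/2+o(1)}$. A penalty in the GMRES least-squares problem, which needs an upper bound for the spectrum, removes the threshold.

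*MSC:* 65H10; 65F10; 65J15

*Keywords:* Forcing terms; Inexact Newton method; GMRES method; Mesh independence; Logarithmic potential

## 1. Introduction

Discretized differential equations and lattice models lead to nonlinear systems
$$F(x)=0\tag{1}$$
whose dimension $n$ one wants to increase at will. A standard solver is the inexact Newton method [6], in which the Newton equations
$$F(x_k)+F'(x_k)s=0\tag{2}$$
are solved only approximately. We study the version that uses GMRES [16] and backtracking [9].

**Algorithm 1.1.** Newton–GMRES with backtracking

1. Given $x_0$ and $\alpha\in(0,1)$.
2. For $k=0,1,2,\dots$, as long as $F(x_k)\ne0$:
   - 2.1. Choose a forcing term $\eta_k\in(0,1)$.
   - 2.2. Apply GMRES to (2), starting from $0$ and without restarts. Let $s_k$ be its first iterate with
   $$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|.\tag{3}$$
   - 2.3. If $\|F(x_k+s_k)\|\le[1-\alpha(1-\eta_k)]\|F(x_k)\|$, put $x_{k+1}=x_k+s_k$. Otherwise obtain $x_{k+1}$ by backtracking along $s_k$.

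Here $\|\cdot\|$ comes from the inner product used by GMRES. Arithmetic and Jacobian–vector products are taken to be exact. The classical local theory rests on the following result.

**Theorem 1.1** (Dembo et al. [6]). *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $F(x^*)=0$ and $F'(x^*)$ nonsingular. Suppose that $\eta_k\le\eta_{\max}<1$ and that $x_0$ is close enough to $x^*$. Then every sequence $x_{k+1}=x_k+s_k$ satisfying (3) converges to $x^*$, and it does so superlinearly if $\eta_k\to0$.*

Three kinds of forcing terms are in common use.

1. Prescribed values, such as $\eta_k=10^{-4}$ in Cai et al. [5].
2. The two choices of Eisenstat and Walker [10]. The first measures the error of the previous linear model. The second is a multiple of a power of $\|F(x_k)\|/\|F(x_{k-1})\|$.
3. The choice of An, Mo and Liu [2], which uses the ratio of actual to predicted reduction,
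$$r_k=\frac{\|F(x_k)\|-\|F(x_k+s_k)\|}{\|F(x_k)\|-\|F(x_k)+F'(x_k)s_k\|}.$$
Given $\eta_0\in(0,1)$ and $0<c_1<c_2<c_3<1$ with $c_1<1/2$, it sets
$$\eta_{k+1}=\begin{cases}1-2c_1,&r_k<c_1,\\ \eta_k,&c_1\le r_k<c_2,\\ 0.8\,\eta_k,&c_2\le r_k<c_3,\\ 0.5\,\eta_k,&r_k\ge c_3.\end{cases}\tag{4}$$
A safeguard, which acts after two consecutive ratios below $c_1$, plays no role here.

An, Mo and Liu deduce from Theorem 1.1 that (4) gives local superlinear convergence. For large problems, however, the meaning of "close enough" is decisive. A Euclidean ball of fixed radius allows an error of only about $n^{-1/2}$ per component, while the experiments in [2] have thousands of unknowns and errors of order one in each.

Exact Newton iteration is free of this difficulty. Its steps do not depend on a norm, so it can be analyzed in whichever norm controls the nonlinearity. This leads to the mesh-independence principle [1,19]. A GMRES step does depend on the norm. In [2, Table 4], for example, a single GMRES iteration satisfies (3) in each of the first six steps of a problem with 6000 unknowns. Such a step can almost ignore a residual that is concentrated on a few components, and it may amplify that residual.

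The mesh-independence results for inexact methods that we know either control the linear residual in a norm in which $F$ is differentiable [12], or use special structure, such as multigrid [4] or integral operators [13]. Recent complexity bounds for inexact steps [14,20] are formulated in the Euclidean norm alone. Can forcing terms be chosen so that Algorithm 1.1 itself is mesh independent?

We show that the answer depends on the smoothness of the initial error and on the condition number $\kappa$ of the preconditioned Jacobian, through an explicit exponent $A(\kappa)\sim0.6627\sqrt\kappa$. Under the hypotheses of Section 2, which include symmetry of the Jacobians, the choice (4) succeeds on one side of the threshold. On the other side there is a problem on which no positive forcing terms keep the steps near the solution.

For smooth variational elliptic equations in $d$ dimensions, preconditioned by the Laplacian, it suffices that the gradient of the initial error be small in $H^\nu$ with $\nu>dA(\kappa)/2$. Exact Newton iteration needs only $\nu>d/2$. Our counterexample, which is one-dimensional, shows that the factor $A(\kappa)$ cannot be lowered.

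The convergence proof balances growth in a high norm against decay in a low norm, an idea due to Moser [15]. Potential theory is an established tool for Krylov methods [3,8], and the measure in Lemma 2.1 is a difference of balayage measures, as in the theory of incomplete polynomials [17]. Large values of GMRES polynomials near outlying eigenvalues are known in polynomial preconditioning [11]. To our knowledge, the exponent $A(\kappa)$ and its consequences for Newton iteration are new.

Section 2 proves the convergence theorem and gives a modification of GMRES that removes the threshold. Section 3 proves sharpness and treats banded systems. Section 4 concludes.

## 2. The convergence threshold

Put $A(\kappa)=1$ for $\kappa\le2$. For $\kappa>2$, define $A=A(\kappa)>1$ by
$$\kappa=1+\inf_{\tau>0}\frac{\cosh^2(A\tau)}{\sinh^2\tau}.\tag{5}$$
For $A>1$ the infimum is attained at the unique $\tau$ with
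$$A\tanh\tau\,\tanh(A\tau)=1.\tag{6}$$
The right side of (5) is continuous, strictly increasing and unbounded in $A\ge1$, and it equals $2$ at $A=1$. Hence $A(\kappa)$ is well defined and continuous. One finds $A(9)=2$, and $A(\kappa)/\sqrt\kappa\to\max_{u>0}u/\cosh u=0.6627\ldots$ as $\kappa\to\infty$.

Let $Y\subset X$ be continuously embedded real Banach spaces, and let $X$ carry a continuous inner product with norm $\|\cdot\|$. The norm of $X$ controls the nonlinearity, and the norm of $Y$ measures smoothness. We make the following assumptions, with $\theta\in(0,1)$, $\kappa>1$ and $K\ge1$.

**(H1)** $\|v\|_X\le K\|v\|^{1-\theta}\|v\|_Y^\theta$ for all $v\in Y$.

**(H2)** $F$ is continuously differentiable from $\{\|x-x^*\|_X<1/K\}$ into $X$, and $F(x^*)=0$. For $x$ in this ball write $e=x-x^*$, $J=F'(x^*)$ and $E=F'(x)-J$. Then
$$\|F(x)\|_X\le K\|e\|_X,\qquad\|Ev\|\le K\|e\|_X\|v\|,\qquad\|Ev\|_X\le K\|e\|_X\|v\|_X.$$
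If $e,v\in Y$, then $F(x)$ and $F'(x)v$ belong to $Y$, and
$$\|F(x)\|_Y\le K\|e\|_Y,\qquad\|Ev\|_Y\le K\big(\|e\|_X\|v\|_Y+\|e\|_Y\|v\|_X\big).$$

**(H3)** Each $F'(x)$ is symmetric for the inner product, and $\|v\|^2\le(Jv,v)\le\kappa\|v\|^2$.

**(H4)** For $z\in\mathbb C\setminus[1,\kappa]$, the operator $z-J$ is invertible on the complexifications of $X$ and $Y$. Both inverses have norm at most $M(z)$, where $M$ is continuous.

**Remark 2.1.** The lower bound $1$ in (H3) is a normalization, since Algorithm 1.1 with (4) is unchanged when $F$ is multiplied by a constant. The constants below depend neither on the dimension nor on the embedding constants. They are therefore common to any family of discretizations that satisfies (H1)–(H4) uniformly.

The convergence proof needs three lemmas. We write $\omega_I$ for the Chebyshev (arcsine) probability measure on an interval $I$.

**Lemma 2.1.** *Let $\kappa>2$ and $A=A(\kappa)$. There are $b\in(1,\kappa/2)$ and a probability measure $\sigma\le C\omega_{[1,b]}$ such that*
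$$\Phi(\mu):=\log\Big|1-\frac\kappa\mu\Big|+(A-1)\int\log\Big|1-\frac t\mu\Big|\,d\sigma(t)\le0\quad\text{for all }\mu\ge1.\tag{7}$$
*Moreover, $\Phi=0$ on $[1,b]$, and $\Phi$ is continuous on $[1,\kappa)$.*

**Proof.** Take $\tau$ from (6), and put
$$b=\coth^2\tau,\qquad t(\zeta)=\frac{b+1}2+\frac{b-1}4\Big(\zeta+\frac1\zeta\Big),\qquad\zeta_0=-e^{-2\tau},\qquad\zeta_1=e^{-2A\tau}.$$
The map $t$ sends the unit circle onto $[1,b]$. Also $t(\zeta_0)=0$ and, by (5), $t(\zeta_1)=\kappa>b$. Define
$$D(y)=\frac{A\sinh2\tau}{\cosh2\tau+y}-\frac{\sinh2A\tau}{\cosh2A\tau-y}.$$
This function decreases strictly on $[-1,\cosh2A\tau)$, and $D(1)=A\tanh\tau-\coth A\tau=0$.

Let $\mathcal P_\zeta$ be the Poisson kernel of the unit disk at $\zeta$. Then $D(\cos\varphi)=A\mathcal P_{\zeta_0}(\varphi)-\mathcal P_{\zeta_1}(\varphi)$. Thus $D(\cos\varphi)\,d\varphi/2\pi$ is a nonnegative measure of mass $A-1$ with bounded density. Let $(A-1)\sigma$ be its image under $\varphi\mapsto t(e^{i\varphi})$.

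Write $\mu\in[1,\kappa)$ as $t(\xi)$, where $|\xi|=1$ or $\zeta_1<\xi<1$. We have
$$|t(\zeta)-\mu|=\frac{(b-1)\,|\xi-\zeta|\,|1-\zeta\xi|}{4|\zeta\xi|}.$$
For $\zeta=\zeta_0$ and $\zeta=\zeta_1$, Poisson's formula therefore gives
$$\begin{aligned}\int_0^{2\pi}\log|t(e^{i\varphi})-\mu|\,\mathcal P_\zeta(\varphi)\frac{d\varphi}{2\pi}&=\log\frac{b-1}{4|\xi|}+2\log|1-\zeta\xi|\\&=\log|t(\zeta)-\mu|+\log|\zeta|-\log\Big|\frac{\xi-\zeta}{1-\zeta\xi}\Big|.\end{aligned}$$
Since $\zeta_1=|\zeta_0|^A$, it follows that
$$\Phi(\mu)=\log\Big|\frac{\xi-\zeta_1}{1-\zeta_1\xi}\Big|-A\log\Big|\frac{\xi-\zeta_0}{1-\zeta_0\xi}\Big|.$$

This expression is continuous and vanishes for $|\xi|=1$. On $\zeta_1<\xi<1$ its derivative is $-\xi^{-1}D\big((\xi+\xi^{-1})/2\big)>0$, so it is negative there. For $\mu\ge\kappa$, every logarithm in (7) is negative. Finally, $\Phi(b)=0$ implies $\log(\kappa/b-1)>0$, that is, $b<\kappa/2$. □

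The next lemma collects elementary facts about GMRES polynomials.

**Lemma 2.2.** *Let $J$ be self-adjoint with spectrum in $[1,\kappa]$. Let $g\ne0$, and let $w$ be the spectral measure of $J$ at $g$. Suppose that GMRES for $g+Js=0$ first reaches the relative residual $\eta\in(0,1)$ at iteration $m$, with residual $p(J)g$, where $\deg p\le m$ and $p(0)=1$.*

*Then $m\le1+\frac12\sqrt\kappa\log(2/\eta)$, and $p$ has $m$ simple zeros, all in $[1,\kappa]$. For each zero $\mu$, the polynomial $q(t)=p(t)/(1-t/\mu)$ satisfies*
$$\int t(\mu-t)q(t)^2\,dw(t)=0,\tag{8}$$
$$\sqrt\kappa\,|q(\mu)|\ge\frac{\|q(J)g\|}{\|g\|}>\eta.\tag{9}$$
*An open interval of $w$-measure zero contains at most one zero of $p$.*

**Proof.** The bound on $m$ is the usual Chebyshev estimate. Normalize $\|g\|=1$. The minimizing property of GMRES gives
$$\int t\,p(t)u(t)\,dw(t)=0\quad\text{whenever }\deg u<m.\tag{10}$$
Since $m$ is minimal, every polynomial $q$ of degree less than $m$ with $q(0)=1$ has $\int|q|^2dw>\eta^2$. For complex coefficients this follows by taking the real part. In particular, $\deg p=m$.

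For a zero $\mu$, take $u=\bar q$ in (10). This gives $\mu=\int t^2|q|^2dw\big/\int t|q|^2dw\in[1,\kappa]$, and hence (8). Next take $u=(q-q(\mu))/(1-t/\mu)$. Then
$$\int tq^2dw=q(\mu)\int tq\,dw\le|q(\mu)|\sqrt\kappa\Big(\int tq^2dw\Big)^{1/2}.$$
This proves (9), and it shows that $\mu$ is simple.

Suppose that two zeros $\mu,\mu'$ lie in an open null interval. Then (10), with $u=p/((t-\mu)(t-\mu'))$, forces $u(J)g=0$. This contradicts the minimality of $m$. □

We can now bound the amplification caused by a linear solve in terms of its forcing term.

**Lemma 2.3.** *In the situation of Lemma 2.2, with $\kappa>2$,*
$$\max_{0\le t\le\kappa}|p(t)|\le C\,(m^4/\eta)^{A(\kappa)-1},$$
*where $C$ depends only on $\kappa$.*

**Proof.** Let $\mu_1,\dots,\mu_m$ be the zeros of $p$. Since $q(\mu)=-\mu p'(\mu)$, partial fractions and (9) give
$$|p(t)|^{-1/4}\le\Big(\frac{\kappa^{3/2}}\eta\sum_i\frac1{|t-\mu_i|}\Big)^{1/4}\le C\eta^{-1/4}\sum_i|t-\mu_i|^{-1/4}.$$
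The integral $\int|yt-\mu|^{-1/4}d\sigma(t)$ is bounded uniformly in $0<y\le1$ and $\mu\ge1$. Indeed, if $y\le1/(2b)$, then $|yt-\mu|\ge1/2$. Otherwise $|yt-\mu|\ge|t-\mu/y|/(2b)$, and Hölder's inequality with exponents $3$ and $3/2$ applies, because $\sigma\le C\omega_{[1,b]}$.

Now sum (7) over the points $\mu_i/y\ge1$ and use Jensen's inequality:
$$\log|p(y\kappa)|\le4(A-1)\int\log|p(yt)|^{-1/4}d\sigma(t)\le4(A-1)\log\big(Cm\eta^{-1/4}\big).\qquad\square$$

**Theorem 2.1.** *Assume (H1)–(H4) and $\theta A(\kappa)<1$. There are $\delta,c,C>0$, depending only on $\theta,\kappa,K,M$ and the parameters of the algorithm, with the following property. Suppose that $x_0-x^*\in Y$ and*
$$\|x_0-x^*\|^{1-\theta}\,\|x_0-x^*\|_Y^\theta\le\delta.$$
*Then Algorithm 1.1 with the forcing terms (4) never backtracks, $\eta_k=2^{-k}\eta_0$, and*
$$\|F(x_{k+1})\|\le2\eta_k\|F(x_k)\|,\qquad\|x_k-x^*\|_X\le C\,2^{-ck^2}.$$
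*For $0<\varepsilon<1$, it reaches $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ with at most $C\log(2/\varepsilon)$ GMRES iterations in total.*

**Proof.** Choose $\kappa'>\max\{\kappa,2\}$ and $a$ such that $A(\kappa')-1<a<1/\theta-1$. Choose $\rho>0$ with $K\rho\le1/2$ and $\kappa+K\rho\le(1-K\rho)\kappa'$.

We first estimate one step $s$, computed with forcing term $\eta$ at $x=x^*+e$, where $e\in Y$ and $\|e\|_X\le\rho$. Throughout this ball, $F'$ extends to a self-adjoint operator on the Hilbert completion of $X$, with spectrum in $[1-K\rho,\kappa+K\rho]$. Integration along the segment from $x^*$ to $x$, together with (3), gives
$$\tfrac12\|e\|\le\|F(x)\|\le(\kappa+1)\|e\|,\qquad\|s\|\le4\|F(x)\|.\tag{11}$$

Apply Lemmas 2.2 and 2.3, with $\kappa'$, to $F'(x)/(1-K\rho)$. The residual polynomial $p$ of the step then satisfies
$$m=\deg p\le C\log(2/\eta),\qquad\max_{[1,\kappa]}|p|\le C(m^4/\eta)^{A(\kappa')-1}.$$
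Let $\Gamma$ be the Bernstein ellipse with foci $1,\kappa$ and parameter $R>1$. Bernstein's inequality states that $\max_\Gamma|p|\le R^m\max_{[1,\kappa]}|p|$. We can therefore fix $R$ so close to $1$ that $0$ lies outside $\Gamma$ and
$$\max_\Gamma|p|\le C\eta^{-a}.\tag{12}$$

By (H4) and the maximum principle, $(z-J)^{-1}$ is uniformly bounded on $X$ and $Y$ for $z$ on or outside $\Gamma$. Put $v_j=((z-J)^{-1}E)^j(z-J)^{-1}F(x)$. After decreasing $\rho$, we obtain from (H2) that $\|(z-J)^{-1}E\|_{X\to X}\le1/2$ and
$$\|v_{j+1}\|_Y\le\tfrac12\|v_j\|_Y+C\|e\|_Y\|v_j\|_X.$$
Also $\|v_0\|_X\le C$ and $\|v_0\|_Y\le C\|e\|_Y$. Hence $\Gamma$ encloses the spectrum of $F'(x)$ on $X$. The series $\sum_jv_j=(z-F'(x))^{-1}F(x)$ converges in $Y$, uniformly on $\Gamma$, and its sum has norm at most $C\|e\|_Y$. From
$$s=\frac1{2\pi i}\oint_\Gamma\frac{p(z)-1}z\,(z-F'(x))^{-1}F(x)\,dz$$
we conclude that
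$$\|e\|_Y+\|s\|_Y\le C_1\eta^{-a}\|e\|_Y.\tag{13}$$

Now put $e_k=x_k-x^*$, $\pi_k=\eta_0^k\,2^{-k(k-1)/2}$ and $\gamma=1-\theta-a\theta>0$. We prove by induction that
$$\begin{gathered}\eta_k=2^{-k}\eta_0,\qquad\|e_k\|_X\le\rho,\\ \|F(x_k)\|\le2^k\pi_k\|F(x_0)\|,\qquad\|e_k\|_Y\le C_1^k\pi_k^{-a}\|e_0\|_Y.\end{gathered}\tag{14}$$
For $k=0$ this holds if $K\delta\le\rho$. If it holds at $k$, then (H1), (11) and (13) give
$$\|e_k\|_X+\|s_k\|_X\le C\,(2C_1)^k\pi_k^\gamma\,\eta_k^{-a\theta}\delta\le C_2\delta\eta_k.\tag{15}$$
The constant $C_2$ is independent of $k$, because $\pi_k^\gamma$ decays faster than every geometric sequence.

Require $C_2\delta\le\rho$. By (H2), (11) and (15),
$$\|F(x_k+s_k)-F(x_k)-F'(x_k)s_k\|\le2K\big(\|e_k\|_X+\|s_k\|_X\big)\|s_k\|\le8KC_2\delta\eta_k\|F(x_k)\|.$$
Require also $8KC_2\delta\le(1-\eta_0)\min\{1-c_3,1-\alpha\}$. The denominator of $r_k$ is at least $(1-\eta_k)\|F(x_k)\|$, so $r_k\ge\max\{c_3,\alpha\}$. Thus the full step is accepted, $\eta_{k+1}=\eta_k/2$, and $\|F(x_{k+1})\|\le2\eta_k\|F(x_k)\|$. Together with (13) and (15), this proves (14) at $k+1$.

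The bound on $\|e_k\|_X$ follows from the first inequality in (15). By (14), the tolerance $\varepsilon$ is reached within $C\sqrt{\log(2/\varepsilon)}$ steps, and step $k$ uses at most $C(k+1)$ GMRES iterations. □

**Remark 2.2.** Symmetry is needed only for the exact exponent. Suppose that (H3) and (H4) are replaced by the assumptions that $(Jv,v)\ge\|v\|^2$, that $\|Jv\|\le\kappa\|v\|$, and that $J$ has norm at most $K$ on $X$ and $Y$. Each GMRES iteration still reduces the residual by a fixed factor, so $m\le C\log(2/\eta)$. For a zero $\mu$ of $p$ and $v=q(F'(x))F(x)$, orthogonality gives $|\mu|=\|F'(x)v\|^2/|(v,F'(x)v)|\ge1/2$. On a large fixed circle $\Gamma$ we therefore have $|p|\le C^m$, which is (12) for some finite $a=a(\kappa,K)$. The conclusions of Theorem 2.1 follow for $\theta<1/(1+a)$.

The hypotheses hold for a standard class of boundary value problems.

**Corollary 2.1.** *Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, and let $W(y,\xi)$ be smooth on $\bar\Omega\times\mathbb R^d$. Let $u^*\in C^\infty(\bar\Omega)$ solve $-\operatorname{div}\nabla_\xi W(y,\nabla u)=g$ with zero boundary values. Suppose that the eigenvalues of $Q(y)=\nabla_\xi^2W(y,\nabla u^*(y))$ lie in $[1,\kappa]$. With the Dirichlet Laplacian, put*
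$$F(u)=(-\Delta)^{-1}\big(-\operatorname{div}\nabla_\xi W(\cdot,\nabla u)-g\big),\qquad\|v\|=\|\nabla v\|_{L^2}.$$
*If $\nu>dA(\kappa)/2$, then the conclusions of Theorem 2.1 hold for all initial guesses in a ball about $u^*$ in $H^{1+\nu}\cap H_0^1$.*

**Proof.** Choose $d/2<\nu_0<\nu/A(\kappa)$. Take $X=H^{1+\nu_0}\cap H_0^1$, $Y=H^{1+\nu}\cap H_0^1$ and $\theta=\nu_0/\nu$. Then (H1) is the Sobolev interpolation inequality, and (H3) is immediate.

For $r\ge0$, the operator $(-\Delta)^{-1}\operatorname{div}$ maps $H^r$ boundedly into $H^{1+r}\cap H_0^1$. Since $H^{\nu_0}\subset L^\infty$, (H2) follows from the Moser estimates [18]
$$\|vh\|_{H^r}\le C\big(\|v\|_\infty\|h\|_{H^r}+\|v\|_{H^r}\|h\|_\infty\big),\qquad\|G(\cdot,h)\|_{H^r}\le C\|h\|_{H^r}.$$
The second estimate holds for smooth $G$ with $G(\cdot,0)=0$ and $\|h\|_\infty\le1$.

Finally, $(z-J)v=h$ means $\operatorname{div}((z-Q)\nabla v)=\Delta h$. If $z\notin[1,\kappa]$, a unimodular multiple of $z-Q$ has uniformly positive definite Hermitian part. The Lax–Milgram lemma and elliptic regularity [18] give (H4). □

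The restriction $\theta A(\kappa)<1$ can be removed by changing the inner solver. Suppose that a number $\bar\kappa>\kappa$ is known. In step 2.2, for $m=1,2,\dots$, minimize
$$\|p(F'(x_k))F(x_k)\|^2+\tfrac12\eta_k^2\|F(x_k)\|^2\int p^2\,d\omega_{[0,\bar\kappa]}\tag{16}$$
over polynomials with $\deg p\le m$ and $p(0)=1$. Stop as soon as the minimum is at most $\eta_k^2\|F(x_k)\|^2$, and take the step whose residual polynomial is $p$. This is a small least-squares problem that uses the same Krylov vectors as GMRES.

**Theorem 2.2.** *With the inner solver (16), Theorem 2.1 holds under (H1)–(H4) for every $\theta\in(0,1)$. The constants also depend on $\bar\kappa$.*

**Proof.** For small $\rho$, the spectrum of $F'(x)$ lies in $[1/2,\bar\kappa]$. The Chebyshev polynomial of this interval, normalized at $0$, is bounded by $1$ on $[0,\bar\kappa]$. It is bounded by $\eta/\sqrt2$ on $[1/2,\bar\kappa]$ for some degree $m\le C\sqrt{\bar\kappa}\log(2/\eta)$. Hence the solver stops by that degree.

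Its output satisfies (3) and $\int p^2d\omega_{[0,\bar\kappa]}\le2$. Expansion in Chebyshev polynomials gives $\max_{[0,\bar\kappa]}|p|\le\sqrt{4m+2}$. Thus (12) holds for any $a>0$ on a sufficiently thin ellipse. The rest of the proof is unchanged. □

## 3. Sharpness of the threshold

We return to ordinary GMRES and show that no choice of forcing terms improves the threshold in Theorem 2.1. Throughout this section $\kappa>2$, $A=A(\kappa)$, and $b$ is taken from Lemma 2.1.

### 3.1. The test problem

Fix $b_1>b$ and $b_2,b_3$ with $2b_1<b_2<b_3<\kappa$, and put $\Lambda=b_2/b_1-1>1$. Then
$$|1-t/\mu|\ge\Lambda\quad\text{for }1\le\mu\le b_1\text{ and }t\ge b_2.\tag{17}$$
Choose smooth functions $\chi$ and $\psi$ with values in $[0,1]$ such that

- $\chi=0$ on $[1,b_2]$ and $\chi=1$ on $[b_3,\kappa]$;
- $\psi(y)=0$ for $|y|\le1$ and $\psi(y)=1$ for $|y|\ge(1+\Lambda)/2$.

Put $G(t,y)=ty\,(1-\chi(t)\psi(y))$.

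**Problem 3.1.** Solve $-(G(t,u'))'=0$ on $(1,\kappa)$, with $u(1)=0$ and $G(\kappa,u'(\kappa))=0$.

We precondition with $-d^2/dt^2$, use its energy inner product, and take $x=u'$ as the unknown. The problem then becomes
$$F(x)(t)=G(t,x(t)),\qquad\|x\|=\|x\|_{L^2(1,\kappa)}.$$
Let $X=C[1,\kappa]$ and $Y=H^\nu(1,\kappa)$ with $\nu>1/2$. The Gagliardo–Nirenberg inequality gives (H1) with $\theta=1/(2\nu)$. On the closed unit ball of $X$ we have $F(x)=tx$. Hence (H2)–(H4) hold with $x^*=0$, and exact Newton iteration solves the problem in one step from every point of this ball.

The solution is unique in $X$. Indeed, a zero of $F$ vanishes at $t=1$ and takes no value $y$ with $0<|y|\le1$, so it vanishes identically.

The equality case of Lemma 2.1 shows that a polynomial with zeros in or near $[1,b]$ can be small there only if it is large at $\kappa$.

**Lemma 3.1.** *For every $B>A/(A-1)$ there are $b'\in(b,b_1]$ and $c>0$ with the following property. Let $S$ be a polynomial with $S(0)=1$ and all its zeros in $[1,b']$, and put $N=|S(\kappa)|$. Then*
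$$\deg S\le\frac{\log N}{\log\Lambda},\qquad\|S\|_{L^2(1,b)}\ge cN^{1-B},\qquad\|S\|_{L^2(\omega_{[1,b]})}\ge cN^{1-B}.$$

**Proof.** The degree bound follows from (17). Given $\varepsilon>0$, choose $b'$ such that $\Phi\ge-\varepsilon$ on $[1,b']$. Summation over the zeros of $S$ gives
$$\log N+(A-1)\log\max_{[1,b]}|S|\ge-\varepsilon\deg S.$$
By expansion in Legendre or Chebyshev polynomials, each of the two norms is at least $c\max_{[1,b]}|S|/(1+\deg S)$. Since $1-B<-1/(A-1)$, the claim follows for small $\varepsilon$. □

### 3.2. Failure for all forcing terms

By a *rule* we mean any procedure that computes $\eta_k\in(0,1)$ from the iterates, residuals, Jacobians and steps generated so far. We call it *homogeneous* if, on a linear problem, its forcing terms do not change when the initial error is multiplied by a positive constant.

Prescribed sequences, the choice (4) and the second Eisenstat–Walker choice are homogeneous. The first Eisenstat–Walker formula returns $0$ on linear problems. It becomes a homogeneous rule when it is bounded below by any prescribed positive sequence.

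**Theorem 3.1.** *Let $\kappa>2$ and $1/A(\kappa)<\theta<1$. Consider Problem 3.1 with $\nu=1/(2\theta)$, and let $\delta>0$.*

*(a) There is $x_0$ with $\|x_0\|_Y\le\delta$ such that, for every sequence of forcing terms in $(0,1)$, Algorithm 1.1 produces a step with $\|x_k+s_k\|_X>1$.*

*(b) For every homogeneous rule there is $x_0$ with $\|x_0\|_Y\le\delta$ from which Algorithm 1.1 does not converge to the solution, even in the norm $\|\cdot\|$.*

**Proof.** *Step 1: the initial residual.* Since $\nu<A/2$, we can fix $B>A/(A-1)$ with
$$\nu/B>\nu-\tfrac12.\tag{18}$$
Take $b'$ from Lemma 3.1. Let $f_*$ be smooth, equal to $1$ on $[1,b]$ and to $0$ on $[b',\kappa]$. Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(0)=1$. For a large integer $j_0$ put
$$\lambda_j=\kappa-2^{-j},\qquad h_j=e^{-j^3},\qquad f(t)=f_*(t)+\sum_{j\ge j_0}2^{-j}h_j^{\nu-1/2}\phi\Big(\frac{t-\lambda_j}{h_j}\Big).$$
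The intervals $I_j=[\lambda_j-h_j,\lambda_j+h_j]$ are disjoint and lie in $(b_3,\kappa)$. The $j$th summand has $Y$-norm at most $C2^{-j}$ and $L^2$-norm at most $C2^{-j}h_j^\nu$. In particular, $\|f\|_Y\le C$. Here and below, constants are independent of $j_0$ and of the forcing terms.

In Steps 2–4 we run the algorithm on the linear problem $tx=0$, starting from $x_0=f/t$, with arbitrary forcing terms. Its residuals are $P_kf$, where $P_k$ is the product of the first $k$ GMRES polynomials. Put $M_k=\max_{t\ge b_2}|x_k(t)|$.

*Step 2: the first zero beyond $b'$.* As long as all zeros of $P_k$ lie in $[1,b']$, (17) gives $|P_k|\ge\Lambda^k$ on $I_{j_0}$. Since $\|P_kf\|\le\|f\|$, there is a first step $k_*$ whose polynomial $p$ has a zero larger than $b'$.

Put $P=P_{k_*}$ and factor $Pp=ST$, where $S(0)=T(0)=1$, the factor $S$ has the zeros in $[1,b']$, and $T$ has the others. All zeros of $T$ are zeros of $p$. Let $N=|S(\kappa)|$ and $l=\deg T\ge1$. Each linear factor of $T$ is at least $1-b/b'$ on $[1,b]$. So for every zero $\mu$ of $T$, with $q=p/(1-t/\mu)$, Lemma 3.1 gives
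$$\|Pq\|_{L^2(1,b)}\ge C^{-l}N^{1-B}.\tag{19}$$

Take $\mu$ to be the largest zero. Identity (8), with $dw=(Pf)^2dt$, yields
$$(b'-b)\int_1^b(Pq)^2dt\le\kappa^2\int_\mu^\kappa(Pqf)^2dt.$$
In particular, $\mu<\kappa$. Let $i\ge j_0$ be the least index with $\lambda_i+h_i\ge\mu$. On $[\mu,\kappa]$ we have $|Pq|\le\kappa^lN$, and $\int_\mu^\kappa f^2dt\le Ch_i^{2\nu}$. Together with (19), this gives
$$\nu i^3\le B\log N+Cl.\tag{20}$$

*Step 3: $T$ has few zeros.* For $j_0\le j\le i$, let $l_j$ be the number of zeros of $T$ in $I_j$ or in the open gap immediately to its left. For $j=j_0$ this gap is taken to begin at $b'$. Then $\sum_jl_j=l$. By Lemma 2.2, at least $l_j-1$ of these zeros lie in $I_j$.

Suppose that $l_j\ge2$. Take a zero $\mu\in I_j$ and the corresponding $q$. By (9), (19) and $\|Pf\|\le C$,
$$C^{-l}N^{1-B}\le|q(\mu)|\le(2h_j)^{l_j-2}\kappa^{\deg S+l}.$$
Since $\deg S\le C\log N$, we obtain $l_j\le2+Cj^{-3}(\log N+l)$, and this bound is trivial if $l_j<2$. Put $L=\sum_jjl_j\ge l$. Then $L\le2i^2+Cj_0^{-1}(\log N+L)$. For large $j_0$, therefore,
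$$l\le L\le4i^2+Cj_0^{-1}\log N.\tag{21}$$

*Step 4: the next bump is large.* We evaluate $x_{k_*+1}=STf/t$ at $\lambda=\lambda_{i+1}$. The zeros counted by $l_j$ are at distance at least $2^{-j-2}$ from $\lambda$, so $\log|T(\lambda)|\ge-CL$. Moreover,
$$|S(\lambda)|\ge N\Big(1-\frac{2^{-j_0}}{\kappa-b'}\Big)^{\deg S},\qquad\log f(\lambda)\ge-\big(\nu-\tfrac12\big)i^3-Ci^2.$$
Using (21), and then (20) together with (21), we find
$$\begin{aligned}\log M_{k_*+1}&\ge(1-C/j_0)\log N-\big(\nu-\tfrac12\big)i^3-Ci^2\\&\ge\Big[\frac{(1-C/j_0)\,\nu}{B+C/j_0}-\big(\nu-\tfrac12\big)\Big]i^3-Ci^2.\end{aligned}$$
By (18) and $i\ge j_0$, there is $c>0$ such that, for all large $j_0$ and all forcing terms,
$$M_{k_*+1}\ge R:=e^{cj_0^3}.\tag{22}$$

*Step 5: return to Problem 3.1.* For (a), take $x_0=2f/(Rt)$, with $j_0$ so large that $\|x_0\|_Y\le\delta$ and $\|x_0\|_X\le1$. The algorithm follows the linear run until a step leaves the closed unit ball of $X$. By (22), this happens.

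For (b), use the given rule in the linear run. By (17), $M_{k+1}\ge\Lambda M_k$ for $k<k_*$. Hence there is an index $k$ with
$$M_{k+1}\ge R/\Lambda,\qquad M_{k+1}\ge\Lambda\max_{j\le k}M_j.\tag{23}$$
Indeed, if $M_{k_*}\le R/\Lambda$, take $k=k_*$. Otherwise $k_*\ge1$, because $M_0\le C$, and we take $k=k_*-1$.

Multiply the initial guess by $\Lambda/M_{k+1}\le\Lambda^2/R$. Its $Y$-norm is then at most $\delta$ for large $j_0$, and the forcing terms are unchanged. The iterates $x_0,\dots,x_k$ are now bounded by $1$ on $[b_2,\kappa]$. At these iterates $F$ and $F'$ agree with the linear problem, so the two runs coincide up to and including the computation of $z=x_k+s_k$.

Since $|G(t,z)|\le|tz|$, we have $r_k\ge1$, and the step is accepted. The maximum of $|z|$ on $[b_2,\kappa]$ is $\Lambda$, and it is attained in some $I_j$. Hence $|z|\ge(1+\Lambda)/2$ on an open interval $U\subset[b_3,\kappa]$, and $F(z)=0$ on $U$.

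All Jacobians are multiplication operators, so every later Krylov vector vanishes on $U$. Thus all later iterates, as long as they are defined, equal $z$ on $U$. They stay a positive distance from $0$ in $L^2$. □

**Remark 3.1.** For the choice (4), the failure persists on all sufficiently fine grids. Replace $[1,\kappa]$ by the midpoints of $n$ equal cells and the integral by the midpoint rule. In the linear run, $\eta_k=2^{-k}\eta_0$, so step $k$ uses at most $C(k+1)$ GMRES iterations. For fixed $f$, Step 2 bounds $k_*$ independently of the forcing terms. Hence only finitely many sequences of iteration counts matter. Each of them arises in the continuous problem from some forcing terms, because the GMRES residuals there are positive and strictly decreasing.

For each such sequence the discrete polynomials converge to the continuous ones as $n\to\infty$, since the moments converge and the limiting Gram matrices are nonsingular. For large $n$, (23) therefore holds on the grid with $R/2$ in place of $R$ and, in its second inequality, with a fixed $\Lambda'\in((1+\Lambda)/2,\Lambda)$ in place of $\Lambda$. Scaling by $\Lambda'/M_{k+1}$ freezes a nonzero component, as in Step 5.

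### 3.3. Large banded systems

The same exponent governs large sparse systems when no smoothness of the initial error is assumed. Fix $\kappa>2$, an integer $\beta\ge0$ and $K\ge1$. Consider all smooth maps $F:\mathbb R^n\to\mathbb R^n$ with a zero $x^*$ such that

- the Jacobians are symmetric, and the $i$th component of $F$ depends only on the unknowns with index $j$ satisfying $|i-j|\le\beta$;
- the spectrum of $F'(x^*)$ lies in $[1,\kappa]$;
- all second partial derivatives of $F$ are bounded by $K$ for $\|x-x^*\|_\infty\le1$.

Run Algorithm 1.1 with the Euclidean norm and the forcing terms (4). Let $R_n$ be the supremum of the radii $\rho$ such that, for every such $F$, it converges to $x^*$ whenever $\|x_0-x^*\|_\infty\le\rho$.

**Theorem 3.2.** *As $n\to\infty$,*
$$R_n=n^{-\frac12\left(1-\frac1{A(\kappa)}\right)+o(1)}.$$

**Proof.** For the lower bound, give both $X$ and $Y$ the maximum norm. Then (H1)–(H3) hold uniformly in $n$ for every $\theta$. For (H4) we use the argument of Demko et al. [7]. The Chebyshev coefficients of $(z-t)^{-1}$ on $[1,\kappa]$ decay geometrically, locally uniformly in $z$. The $m$th Chebyshev polynomial of this interval, evaluated at $J$, has bandwidth $m\beta$ and spectral norm at most $1$. Its maximum-norm operator norm is therefore at most $\sqrt{2m\beta+1}$, and (H4) follows.

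Since $\|e\|^{1-\theta}\|e\|_\infty^\theta\le n^{(1-\theta)/2}\|e\|_\infty$, Theorem 2.1 gives $R_n\ge\delta(\theta)\,n^{-(1-\theta)/2}$ for every $\theta<1/A$.

For the upper bound, let $t_1,\dots,t_{n-1}$ be the Gauss–Chebyshev nodes of $[1,b]$, and let $t_n=\kappa$. Let $F$ apply $G(t_i,\cdot)$ to the $i$th unknown. This map belongs to the class. Fix $B>A/(A-1)$ and take $b'$ from Lemma 3.1.

Consider the linear run with initial residual $(1,\dots,1)$, in which $\eta_k=2^{-k}\eta_0$. Let $M_k$ be the modulus of the last component of $x_k$. The $k$th residual has norm at most $2^{-k(k-1)/2}\sqrt n$. Its last component has modulus at least $1$ until a zero beyond $b'$ appears. Hence the first step with such a zero satisfies $k_*\le C\sqrt{\log n}$.

Define $p,P,S,N,l$ as in Step 2 above. Then $l\le\deg p\le C\sqrt{\log n}$ and $\deg S\le C\log n$. For the largest zero of $p$, identity (8) gives
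$$(b'-b)\sum_{i<n}(Pq)(t_i)^2\le\kappa^2(Pq)(\kappa)^2.$$
For large $n$ the quadrature rule is exact for $S^2$, so Lemma 3.1 yields $\sqrt{n-1}\,N^{1-B}\le C^lN$. Since $N\le\kappa^{\deg p}|P(\kappa)|$ and $M_{k_*}=|P(\kappa)|/\kappa$, we obtain
$$\log M_{k_*}\ge\frac{\log n}{2B}-C\sqrt{\log n}.$$

In particular $k_*\ge1$, and $M_{k_*}\ge\Lambda\max_{j<k_*}M_j$ by (17). Multiply the initial guess by $\Lambda/M_{k_*}$. As in Step 5, the last component reaches modulus $\Lambda$ and never changes again. Thus $R_n\le\Lambda/M_{k_*}$. Letting $B$ decrease to $A/(A-1)$ completes the proof. □

For $\kappa=9$, for example, $R_n=n^{-1/4+o(1)}$. The Euclidean theory guarantees only the order $n^{-1/2}$, while exact Newton iteration has a radius independent of $n$. With the inner solver (16), the first part of the proof applies for every $\theta<1$. It gives a radius of at least $c_\varepsilon n^{-\varepsilon}$ for every $\varepsilon>0$.

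## 4. Conclusion

For a symmetric Jacobian with spectrum in $[1,\kappa]$, a GMRES solve with forcing term $\eta$ can amplify a small part of the residual by about $\eta^{1-A(\kappa)}$, and by essentially no more. Under (H1)–(H4), this determines when Newton–GMRES has a mesh-independent local theory. The forcing terms of An, Mo and Liu provide one whenever $\theta A(\kappa)<1$, and no positive forcing terms can guarantee one when $\theta A(\kappa)>1$. In the latter range the remedy has to lie elsewhere, for example in a better preconditioner or in the penalized inner solver (16).

These are worst-case results in exact arithmetic. We have not decided the borderline case $\theta A(\kappa)=1$, the sharpness of Corollary 2.1 for $d\ge2$, or the exact exponent for nonsymmetric Jacobians.
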